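# A Short Proof of Eventual Stationarity for Weighted Discounted Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite Markov decision model whose objective is a sum of discounted rewards with different discount factors. Feinberg and Shwartz proved that some optimal strategy is stationary after finitely many steps, that its stationary part is lexicographically optimal, and that an explicit algorithm produces it. We give a short proof of all three assertions. The stationary part is obtained by one maximization over a finite set, and the only inequality needed about it follows from changing one action. The existence proof has no induction on the discount factors and assumes no result of dynamic programming.

*AMS subject classification.* Primary: 90C40.

*Key words.* Markov decision process, several discount factors, lexicographic optimality, policy improvement.

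---

When one controller serves several parties who discount the future at different rates, the relative weights of their rewards change with time. Stationary strategies may then fail to be optimal. The main theorem of Feinberg and Shwartz (1994, Theorem 3.8) shows that in a finite model this failure is temporary. It makes three assertions.

(A) Some optimal strategy is nonrandomized, Markov, and stationary from a finite time $N$ on.

(B) Its stationary part is lexicographically optimal for the individual criteria, ranked by decreasing discount factor.

(C) Their Algorithm 3.7, which specifies $N$ explicitly, returns such a strategy.

Constrained problems are treated in Feinberg and Shwartz (1995) and more general discount functions in Carmon and Shwartz (2009). For a survey, see Feinberg and Shwartz (2002).

The original proof first obtains an optimal Markov strategy from a countable model in which time is part of the state. It shows by contradiction that this strategy eventually uses only actions that are optimal for the largest discount factor. It then deletes the other actions and repeats the argument for the next factor.

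The simplest proof of (A) known to us, and the closest to ours, is that of Bahmani, Paul, Schewe, Tasdighi Kalat, and Trivedi (2026, Section 4). They write the reward of any strategy as a baseline plus a sum of one-step advantages. The first nonzero advantage of each action is negative and eventually outweighs the others. We use this decomposition and this domination argument too. To construct the baseline and obtain the signs, however, they still solve a nested sequence of discounted problems, one for each factor, relying on the theory of discounted models at every stage. Shakerinava, Ravanbakhsh, and Oberman (2025, Theorem 7) obtain lexicographically optimal strategies by the same kind of recursion.

Our contribution is to remove both the recursion and the theory on which it rests. We sum each criterion over the initial states and take a stationary strategy whose vector of sums is lexicographically largest. Changing one action changes each sum by a positive multiple of the corresponding advantage. This gives the required signs for all discount factors at once, and the same formula gives (B). No auxiliary model, fixed point theorem, or reduction to Markov strategies is needed.

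The tools are classical. Finding an optimal strategy as a stationary strategy that cannot be improved is the method of Howard (1960) and Blackwell (1962). Lexicographic and ordinal forms of policy improvement appear in Miller and Veinott (1969) and Sobel (1975). Formula (1.3) below is often called the performance difference identity; see Kakade and Langford (2002).

Section I contains the definitions and a telescoping identity. Section II proves (A) and (B). Section III proves (C), with the original value of $N$, and recovers the description of all optimal strategies. Nested action sets occur only there, because the algorithm is stated in terms of them.

## I. Definitions and a telescoping identity.

The model consists of

(i) a finite state space $\mathbf X$ and finite nonempty action sets $\mathbf A(x)$,

(ii) transition probabilities $p(y\mid x,a)$,

(iii) real rewards $r_1(x,a),\dots,r_K(x,a)$, and

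(iv) discount factors $1>\beta_1>\dots>\beta_K>0$.

Rewards with a common discount factor can be added together, so the strict ordering is no restriction. A *pair* $(x,a)$ always has $a\in\mathbf A(x)$. For a function $u$ on $\mathbf X$, write $Pu(x,a)=\sum_y p(y\mid x,a)u(y)$.

A strategy $\pi$ may randomize and may depend on the whole history. Together with an initial state $x$, it determines the law $\mathbb P_x^\pi$ of the process $x_0,a_0,x_1,a_1,\dots$, with expectation $\mathbb E_x^\pi$. A *Markov* strategy has the form $a_t=\phi_t(x_t)$. It is *$(N,\infty)$-stationary* if $\phi_t=\phi_N$ for all $t\ge N$, and *stationary* if this holds with $N=0$.

Put $R_t=\sum_k\beta_k^t r_k$ and

$$V_k(x;\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty\beta_k^t r_k(x_t,a_t),\qquad V(x;\pi)=\sum_{k=1}^K V_k(x;\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty R_t(x_t,a_t).$$

A strategy is *optimal* if it attains $V(x)=\sup_\pi V(x;\pi)$ for every $x$.

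For $c,c'\in\mathbb R^K$, write $c\succeq c'$ if $c=c'$ or the first nonzero coordinate of $c-c'$ is positive. This is a total order. Whether $c\succeq0$ depends only on the signs of the coordinates of $c$, and a sum of vectors $\succeq0$ is again $\succeq0$. A strategy $\psi$ is *lexicographically optimal* if $(V_k(x;\psi))_k\succeq(V_k(x;\pi))_k$ for every state $x$ and every strategy $\pi$.

**Lemma 1.1.** *Let $\rho_t(x,a)$ and $u_t(x)$ be absolutely summable in $t$ for each pair $(x,a)$, and put*

$$g_t(x,a)=u_t(x)-\rho_t(x,a)-Pu_{t+1}(x,a).$$

*Then, for every $x$ and $\pi$,*

$$u_0(x)-\mathbb E_x^\pi\sum_{t=0}^\infty\rho_t(x_t,a_t)=\mathbb E_x^\pi\sum_{t=0}^\infty g_t(x_t,a_t).\tag{1.1}$$

**Proof.** We have $\mathbb E_x^\pi Pu_{t+1}(x_t,a_t)=\mathbb E_x^\pi u_{t+1}(x_{t+1})$. Hence the terms containing $u$ on the right telescope to $u_0(x)$. ∎

Given a stationary strategy $\psi$, put $v_k=V_k(\cdot\,;\psi)$ and define the vector $d=(d_1,\dots,d_K)$ by

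$$d_k(x,a)=v_k(x)-r_k(x,a)-\beta_kPv_k(x,a).\tag{1.2}$$

Thus $d_k(x,a)$ is the loss in $V_k$ when $\psi$ is replaced by "use $a$ first, then follow $\psi$." In particular, $d(x,\psi(x))=0$. Lemma 1.1 with $\rho_t=\beta_k^tr_k$ and $u_t=\beta_k^tv_k$ gives

$$V_k(x;\psi)-V_k(x;\pi)=\sum_{(z,a)}m_k^{x,\pi}(z,a)\,d_k(z,a),\tag{1.3}$$

where

$$m_k^{x,\pi}(z,a)=\sum_{t=0}^\infty\beta_k^t\,\mathbb P_x^\pi\{x_t=z,\ a_t=a\}.$$

The size of this weight depends on $k$, but *whether it is positive or zero does not*.

## II. The existence of optimal $(N,\infty)$-stationary strategies.

For a stationary strategy $f$, let $S(f)\in\mathbb R^K$ have coordinates

$$S_k(f)=\sum_{x\in\mathbf X}V_k(x;f).$$

Among the finitely many stationary strategies, **fix one, $\psi$, for which $S(\psi)$ is lexicographically largest.** From now on, $v_k$ and $d$ refer to this $\psi$.

**Lemma 2.1.** *Every pair satisfies $d(z,a)\succeq0$, and $\psi$ is lexicographically optimal.*

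**Proof.** Let $f$ be the stationary strategy that uses $a$ at $z$ and agrees with $\psi$ elsewhere. Then $d$ vanishes at every pair used by $f$, except possibly $(z,a)$. Summing (1.3) over $x$, with $\pi=f$, gives

$$S_k(\psi)-S_k(f)=\Big(\sum_x m_k^{x,f}(z,a)\Big)\,d_k(z,a).$$

The factor in parentheses is at least $1$, from the term $x=z$, $t=0$. So $d(z,a)$ has the same signs as $S(\psi)-S(f)\succeq0$, which proves the first claim.

Now take any $x$ and $\pi$, and read (1.3) as an equation in $\mathbb R^K$. Each pair contributes either zero or a vector with the same signs as $d(z,a)$. The sum is therefore $\succeq0$. ∎

Put $D_t=\sum_k\beta_k^td_k$. If $d(x,a)=0$, then $D_t(x,a)=0$ for all $t$. Otherwise the first nonzero coordinate $d_k(x,a)$ is positive, and

$$\beta_k^{-t}D_t(x,a)=d_k(x,a)+\sum_{l>k}\Big(\frac{\beta_l}{\beta_k}\Big)^td_l(x,a)\tag{2.1}$$

tends to it as $t\to\infty$. There are finitely many pairs, so for some finite $N$

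$$D_t(x,a)\ge0\quad\text{for all pairs }(x,a)\text{ and all }t\ge N.\tag{2.2}$$

**Theorem 2.2.** *For every $N$ satisfying (2.2), there is an optimal Markov strategy that follows the lexicographically optimal stationary strategy $\psi$ from time $N$ on.*

**Proof.** For $t\ge N$, put $u_t=\sum_k\beta_k^tv_k$ and $\phi_t=\psi$. For $t=N-1,\dots,0$, put

$$u_t(x)=\max_{a\in\mathbf A(x)}\{R_t(x,a)+Pu_{t+1}(x,a)\},\tag{2.3}$$

and let $\phi_t(x)$ attain the maximum. Lemma 1.1 with $\rho_t=R_t$ gives

$$u_0(x)-V(x;\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty g_t(x_t,a_t).\tag{2.4}$$

For every $t$ we have $g_t\ge0$ and $g_t(x,\phi_t(x))=0$. This follows from (2.3) when $t<N$, and from $g_t=D_t$ when $t\ge N$. Hence $V(x;\pi)\le u_0(x)=V(x;\phi)$ for all $x$ and $\pi$. ∎

This completes the proof of (A) and (B).

**Remark 2.3.** The proof also covers infinitely many factors $1>\beta_1>\beta_2>\cdots>0$, provided that $\sum_k|r_k(x,a)|<\infty$ for every pair; cf. Feinberg and Shwartz (1994, Remark 3.15). The lexicographic order on sequences is still total. Since $\max|v_k|\le\max|r_k|/(1-\beta_1)$, the series $\sum_k|v_k|$ and $\sum_k|d_k|$ converge. The sum in (2.1) has absolute value at most $(\beta_{k+1}/\beta_k)^t\sum_l|d_l(x,a)|$, and nothing else changes.

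## III. The computation of optimal strategies.

We first restate Algorithm 3.7 of Feinberg and Shwartz (1994). Start with $\Gamma_0(x)=\mathbf A(x)$ and $N_0=0$. Given the sets $\Gamma_{k-1}(\cdot)$, let $V^{(kl)}(x)$ and $V_-^{(kl)}(x)$ be the supremum and infimum of $V_l(x;\pi)$ over strategies confined to these sets. Define

$$\begin{aligned}
e_k(x,a)&=V^{(kk)}(x)-r_k(x,a)-\beta_kPV^{(kk)}(x,a),\\
\Gamma_k(x)&=\{a\in\Gamma_{k-1}(x):e_k(x,a)=0\},\\
M_{kl}&=\max_x\big(V^{(kl)}(x)-V_-^{(kl)}(x)\big).
\end{aligned}$$

If stage $k$ discards no action, put $N_k=N_{k-1}$. Otherwise let $\epsilon_k$ be the minimum of $e_k$ over the pairs discarded at this stage, and let $N_k$ be the least integer $n\ge N_{k-1}$ with

$$\epsilon_k>\sum_{l>k}\Big(\frac{\beta_l}{\beta_k}\Big)^nM_{kl}.\tag{3.1}$$

**Algorithm 3.1** (Feinberg and Shwartz).

1. Compute $\Gamma_k$ and $N_k$ for $k=1,2,\dots$, stopping when $k=K$ or all the sets $\Gamma_k(x)$ are singletons. Call the last values $\Gamma$ and $N$.
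2. Choose any stationary $\psi'$ with $\psi'(x)\in\Gamma(x)$ for all $x$.
3. Choose any optimal Markov strategy $\sigma$ for the $N$-stage problem with rewards $R_0,\dots,R_{N-1}$ and terminal reward $\sum_k\beta_k^NV_k(\cdot\,;\psi')$.
4. Return the strategy that follows $\sigma$ before time $N$ and $\psi'$ from then on.

**Theorem 3.2.** *Whatever choices are made in Algorithm 3.1, the number $N$ is finite, $\psi'$ is lexicographically optimal, and the strategy returned is optimal.*

**Proof.** *The action sets.* We claim that

$$\Gamma_k(x)=\{a\in\mathbf A(x):d_1(x,a)=\dots=d_k(x,a)=0\}.\tag{3.2}$$

This is trivial for $k=0$. If it holds for $k-1$, then $\psi$ is confined to $\Gamma_{k-1}$, and $d_k\ge0$ on $\Gamma_{k-1}$ by Lemma 2.1. So (1.3) gives $V^{(kk)}=v_k$. Thus $e_k=d_k$, and (3.2) holds for $k$.

It follows that $\epsilon_k>0$ whenever an action is discarded, so each $N_k$ is finite. Also, every $\Gamma_k(x)$ contains $\psi(x)$, so singletons cannot shrink further. Hence $\Gamma=\Gamma_K$ and $N=N_K$ even if step 1 stops early.

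*The stationary part.* By (3.2), $d(x,\psi'(x))=0$ for all $x$. By (1.3), $V_k(\cdot\,;\psi')=v_k$ for all $k$. Therefore $\psi'$ is lexicographically optimal, maximizes $S$, and gives the same $d$ as $\psi$. We may thus take $\psi=\psi'$.

*The horizon.* Suppose $d(x,a)\neq0$, and let $d_k(x,a)$ be its first nonzero coordinate. Then $a\in\Gamma_{k-1}(x)\setminus\Gamma_k(x)$, so $d_k(x,a)\ge\epsilon_k$. Starting from $x$, both $\psi$ and "use $a$ first, then follow $\psi$" are confined to $\Gamma_{k-1}$. Hence $|d_l(x,a)|\le M_{kl}$ for $l>k$. Since $N\ge N_k$, (2.1) and (3.1) give

$$D_t(x,a)>0\quad\text{whenever }d(x,a)\ne0\text{ and }t\ge N.\tag{3.3}$$

In particular, $N$ satisfies (2.2).

*Optimality.* The objective in step 3 is the weighted reward of following $\sigma$ before time $N$ and $\psi$ from then on. By Theorem 2.2, some Markov $\sigma$ makes it equal to its upper bound $V(x)$ for every $x$. Every maximizer therefore does so. ∎

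This proves (C). The description of all optimal strategies in Feinberg and Shwartz (1994, Theorem 3.13) is now the case of equality in the proof of Theorem 2.2.

**Corollary 3.3.** *Let $N$ and $\Gamma$ be given by Algorithm 3.1. Then $V(x;\pi)=V(x)$ if and only if, $\mathbb P_x^\pi$-almost surely, $a_t$ attains the maximum in (2.3) at $x_t$ for all $t<N$, and $a_t\in\Gamma(x_t)$ for all $t\ge N$.*

**Proof.** By (2.4), equality holds exactly when all the nonnegative terms $g_t(x_t,a_t)$ vanish almost surely. For $t<N$, this is the first condition. For $t\ge N$, it is the second, by (3.2) and (3.3). ∎

**Remark 3.4.** One can also find $\psi$ without the sets $\Gamma_k$. Start with any stationary strategy and compute its vectors (1.2). If some $d(z,a)\not\succeq0$, change the action at $z$ to $a$ and repeat. By the identity in the proof of Lemma 2.1, each change strictly increases $S$ in the lexicographic order, so the process stops. By the second part of that proof, the last strategy is lexicographically optimal, and hence maximizes $S$. We do not claim that this procedure is faster than Algorithm 3.1.

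We close by applying the construction to Example 1.1 of Feinberg and Shwartz (1994).

**Example 3.5.** There are two states, $x$ and $y$. From either state, action $a$ leads to $x$ and action $b$ leads to $y$. Both reward functions equal $1$ at $(x,a)$, $2$ at $(y,b)$, and $0$ elsewhere. The discount factors are $\beta_1=3/5$ and $\beta_2=1/5$.

For $\psi\equiv b$ we have $v_k(x)=2\beta_k/(1-\beta_k)$ and $v_k(y)=2/(1-\beta_k)$. Therefore

$$d(x,a)=\Big(\frac15,-\frac35\Big),\qquad d(y,a)=\Big(\frac{16}5,\frac{12}5\Big),\qquad D_t(x,a)=\frac{3^t-3}{5^{t+1}}.$$

Both vectors are $\succeq0$, so $\psi$ maximizes $S$ by Remark 3.4. The only negative value of $D_t$ is $D_0(x,a)=-2/5$, so (2.2) holds with $N=1$. Starting from $x$, it is thus optimal to use $a$ once and $b$ thereafter, and $V(x)=3+\tfrac12+\tfrac25=3.9$.

## References

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S. and Trivedi, A. (2026). Social Welfare under Heterogeneous Time Preferences. arXiv:2605.12251.

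Blackwell, D. (1962). Discrete Dynamic Programming. *Ann. Math. Statist.* **33**, 719–726.

Carmon, Y. and Shwartz, A. (2009). Markov Decision Processes with Exponentially Representable Discounting. *Oper. Res. Lett.* **37**, 51–55.

Feinberg, E. A. and Shwartz, A. (1994). Markov Decision Models with Weighted Discounted Criteria. *Math. Oper. Res.* **19**, 152–168.

Feinberg, E. A. and Shwartz, A. (1995). Constrained Markov Decision Models with Weighted Discounted Rewards. *Math. Oper. Res.* **20**, 302–320.

Feinberg, E. A. and Shwartz, A. (2002). Mixed Criteria. In *Handbook of Markov Decision Processes*, Chapter 7. Kluwer, Boston.

Howard, R. A. (1960). *Dynamic Programming and Markov Processes.* MIT Press, Cambridge, MA.

Kakade, S. and Langford, J. (2002). Approximately Optimal Approximate Reinforcement Learning. *Proc. 19th International Conference on Machine Learning*, 267–274.

Miller, B. L. and Veinott, A. F., Jr. (1969). Discrete Dynamic Programming with a Small Interest Rate. *Ann. Math. Statist.* **40**, 366–370.

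Shakerinava, M., Ravanbakhsh, S. and Oberman, A. (2025). Beyond Scalar Rewards: An Axiomatic Framework for Lexicographic MDPs. arXiv:2505.12049.

Sobel, M. J. (1975). Ordinal Dynamic Programming. *Management Sci.* **21**, 967–975.
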